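\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Three Rankings per Prompt Are Necessary and Sufficient\\ to Overcome Reward Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models are aligned using reward models trained on human rankings of responses. When such a model interpolates one ranking per prompt, every prompt receives the same reward distribution, a phenomenon known as \textit{reward collapse}. We ask whether the true reward distribution of each prompt can be learned from rankings at all. We first show that tuning the training objective is not enough: every increasing concave utility produces rewards at least as dispersed as an equally spaced grid. We then consider $m$ labelers who rank $n$ responses per prompt with additive noise of \textit{unknown} distribution. For $m\le 2$, consistent recovery is impossible. For $m\ge3$, a single estimator recovers all the reward distributions, up to a shift for each prompt and one common scale. We determine the minimax Wasserstein error for $3\le m\le n^{1/200}$. It is of order $1/K$, where $K\log(1+K/m)=\log n$. This worst-case rate would not improve if the labelers disclosed their numerical scores and their noise distribution. No Bradley--Terry assumption is made, and the reward distributions on $[0,1]$ are arbitrary.
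\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback fits a reward model to human rankings of completions and then optimizes a language model against it \cite{christiano,ouyang}. The second step responds to the size of reward differences, while the data record only their signs. The sizes should depend on the prompt. A factual question may have two sharply separated groups of answers, whereas a request for a story may have answers of every intermediate quality.

Song, Cai, Lee and Su \cite{song} showed that standard training erases this distinction. In the interpolating regime, the rewards of every prompt approach one distribution, which is determined by the utility function in the training objective. They called this \textit{reward collapse} and proposed to vary the utility with the prompt. They left open how to find an increasing concave utility that matches a prescribed reward distribution, and how to choose the utility for a given prompt. Both questions lead to a more basic one: \textit{can the true reward distribution of a prompt be learned from rankings, and how many rankings does this take?}

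Our first result is that the matching problem has no solution in general. For every strictly increasing concave utility and every number of completions, the optimal rewards are at least as dispersed as an equally spaced grid (Theorem~\ref{thm:barrier}). With a strictly concave utility they are also most tightly packed at the two extremes, so a bell shape cannot be obtained even after rescaling.

Our main result answers the basic question in the random utility model. Each labeler ranks completions by their true reward plus independent noise, and the noise distribution is unknown. Two rankings per prompt cannot distinguish a prompt with $50\%$ good answers from one with $80\%$ good answers (Theorem~\ref{thm:two}). Three rankings recover every reward distribution, and we find the minimax rate jointly in the number of completions and the number of labelers (Theorem~\ref{thm:main}). This is possible even though, with three rankings, no individual reward can be estimated consistently.

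Statistical theory for rankings mostly fixes the noise distribution and estimates individual scores or a parametric reward \cite{hajek,shah,zhu}. Recent work on log-concave random utility models concerns the order of the items \cite{alovisetti}. The distribution of scores has been estimated from independent pairwise comparisons with a known link function \cite{diel,lecorff,jadbabaie}. If the noise is known to be Gumbel, our model is a shared frailty model, in which two rankings identify the reward distribution \cite{oakes,genest}. Theorem~\ref{thm:two} shows that some knowledge of the noise is essential for such a conclusion.

The closest precedents for our positive result are identification theorems. Three conditionally independent measurements identify many latent variable models \cite{hallzhou,hu,allman,vandermeulen}, and measurement theory describes when ordinal information determines an additive scale \cite{lucetukey,levine}. These two ideas explain why three rankings should suffice. Our contribution is a sharp quantitative theory that needs no density, finite support or separation for the rewards. Rates of the form we obtain are known for mixtures with a \textit{known} kernel and \textit{numerical} observations: $\log\log n/\log n$ for Gaussian mixtures \cite{wuyang}, and $1/\sqrt{m\log n}$ for binomial mixtures \cite{vinayak}, following \cite{tian}. To our knowledge, they have not been obtained when the kernel is unknown and only ranks are observed.

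\section{What Utility Functions Cannot Do}

\subsection{Reward modeling}

Consider one prompt with $n\ge2$ ranked completions, numbered $0,\dots,n-1$ from worst to best. An interpolating reward model with values in $[0,1]$ and utility $U$ solves
\begin{equation}\label{eq:program}
\max_{0\le t_0\le\cdots\le t_{n-1}\le1}S(t),\qquad S(t)=\sum_{i<j}U(t_j-t_i).
\end{equation}
The prompt does not appear in this program, which is the cause of reward collapse \cite{song}. Call $t$ \textit{symmetric} if $t_i+t_{n-1-i}=1$ for all $i$. If $U$ is strictly increasing and strictly concave, the maximizer is unique and hence symmetric.

\subsection{A barrier to prompt-aware optimization}

The following restrictions hold however $U$ is chosen, so they also apply when $U$ depends on the prompt and on $n$.

\begin{theorem}\label{thm:barrier}
Let $U:[0,1]\to[-\infty,\infty)$ be concave, strictly increasing and finite on $(0,1]$. Let $t$ be a maximizer of \eqref{eq:program}.
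\begin{enumerate}
\item[(a)] If $t$ is symmetric, then $t_{i+k}-t_i\ge t_k-t_0$ whenever $i,k\ge0$ and $i+k\le n-1$.
\item[(b)] Whether or not $t$ is symmetric, for every even convex $\Psi:\R\to\R$ and every $c\in\R$,
\[
\sum_{i=0}^{n-1}\Psi(t_i-c)\ge\sum_{i=0}^{n-1}\Psi\Big(\frac{i}{n-1}-\frac12\Big).
\]
In particular, the reward distribution has variance greater than $1/12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:barrier}. A more flexible objective would still need to be told which distribution to produce. A single ranking cannot supply this information, because a ranking of i.i.d.\ completions is a uniformly random permutation whatever their reward distribution is. We therefore turn to repeated rankings.

\section{Recovery from repeated rankings}

There are $N$ prompts. Prompt $x$ has an unknown reward distribution $\mu_x$ on $[0,1]$, and its $n$ completions have i.i.d.\ rewards $r_{xi}\sim\mu_x$. Labeler $a\in\{1,\dots,m\}$ forms the scores
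\[
Y_{xia}=r_{xi}+\epsilon_{xia}
\]
and reports only the rank $\pi_{xa}(i)\in\{1,\dots,n\}$ of $Y_{xia}$ among $Y_{x1a},\dots,Y_{xna}$, counted from the bottom. All rewards and noise variables are independent. The noise variables have a common unknown distribution function $F$. Gumbel noise gives the Plackett--Luce model, whose pairwise marginals are Bradley--Terry, and Gaussian noise gives the Thurstone model. As in \eqref{eq:program}, the text of a completion places no constraint on its reward, so the data are the rankings alone.

Call $F$ \textit{regular} if it has finite variance and a positive Lipschitz density. Gumbel, Gaussian, logistic and Laplace laws of any scale are regular, as are their finite mixtures. For an integer $L\ge2$, let $\cF_L$ consist of the regular $F$ such that
\[
F'\text{ is $L$-Lipschitz},\qquad \E\epsilon^2\le L,\qquad \min\{F(-1),1-F(1)\}\ge1/L.
\]
Let $\cF_{L,\lambda}$ consist of those $F\in\cF_L$ with $F'\ge\lambda$ on $[-2L,2L]$. Any finite set of regular laws lies in some $\cF_{L,\lambda}$ with $\lambda>0$.

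The rankings do not change if the rewards of one prompt are shifted, or if all rewards and noise variables are multiplied by a positive constant. These ambiguities are harmless for KL-regularized policy optimization. A shift does not affect the optimal policy, and a common scale is absorbed by the regularization coefficient. Writing $Q_\mu$ for the quantile function of $\mu$ and $\bmu=(\mu_1,\dots,\mu_N)$, we therefore use the loss
\begin{equation}\label{eq:loss}
\ell(\hat\bmu,\bmu)=\inf_{\alpha\ge0}\ \max_{x\le N}\ \inf_{\beta\in\R}\int_0^1\big|\alpha Q_{\hat\mu_x}(q)+\beta-Q_{\mu_x}(q)\big|\,dq.
\end{equation}
The integral is the Wasserstein distance $W_1$ between $\mu_x$ and an affine image of $\hat\mu_x$. Since one $\alpha$ must serve all prompts, a small loss requires recovering both the shapes and the relative spreads of the reward distributions. Note that $\ell\le1$.

\begin{theorem}[Two rankings are not enough]\label{thm:two}
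There are regular laws $F$ and $\tilde F$ with the following property. For $m\le2$ and all $n,N$, the rankings have the same distribution in the two models
\[
\mu_x\equiv\mathrm{Bernoulli}(1/2)\text{ with noise }F,\qquad
\mu_x\equiv\mathrm{Bernoulli}(4/5)\text{ with noise }\tilde F.
\]
Every estimator therefore has expected loss at least an absolute constant $c>0$ in one of them.
\end{theorem}

\subsection{The estimator}

Given $(\mu,F)$, let $H(y)=\int F(y-r)\,\mu(dr)$ be the distribution function of a score. For one completion with scores $Y_1,\dots,Y_m$, put $V_a=H(Y_a)$, and let $P_{\mu,F}$ be the law of $(V_1,\dots,V_m)$. This law has uniform marginals. Its empirical counterpart for prompt $x$ is
\[
\hat P_x=\frac1n\sum_{i=1}^n\delta_{(\pi_{x1}(i)/n,\,\dots,\,\pi_{xm}(i)/n)}.
\]
Divide $(0,1]$ into $G=\lceil n^{1/4}\rceil$ equal cells. For a signed measure $\sigma$ on $(0,1]^m$, define
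\[
\|\sigma\|_G=\sup\Big|\int\prod_{a=1}^mf_a(v_a)\,\sigma(dv)\Big|,
\]
where the supremum is over complex functions $f_a$ that are constant on each cell and satisfy $|f_a|\le1$.

The estimator finds the smallest $L'$ for which some $\hat\bmu$ and some $\hat F\in\cF_{L'}$ satisfy
\begin{equation}\label{eq:estimator}
\max_{x\le N}\|\hat P_x-P_{\hat\mu_x,\hat F}\|_G\le n^{-1/10},
\end{equation}
and returns any such $\hat\bmu$. Here each $\hat\mu_x$ is a probability measure on $[0,1]$. If no $L'$ works, it returns point masses at $0$. It uses no knowledge of $F$, $L$ or $\lambda$.

\subsection{Asymptotics}

Let $K_{n,m}$ be the positive solution of
\[
K\log(1+K/m)=\log n.
\]

\begin{theorem}[Three rankings are enough]\label{thm:main}
There is an absolute constant $c>0$, and for every $L$ there are constants $C$ and $n_0$, such that the following holds for $n\ge n_0$, $3\le m\le n^{1/200}$ and $1\le N\le\exp(n^{1/5})$.
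\begin{enumerate}
\item[(a)] For every $\lambda>0$, the estimator \eqref{eq:estimator} satisfies
\[
\sup_{F\in\cF_{L,\lambda}}\ \sup_{\bmu}\ \E\ell(\hat\bmu,\bmu)\le\frac{C}{\lambda K_{n,m}}.
\]
\item[(b)] Suppose that the noise is known to be standard Gaussian and that all scores $Y_{xia}$ are observed. Every estimator still satisfies
\[
\sup_{\bmu}\ \E\ell(\hat\bmu,\bmu)\ge\frac{c}{K_{n,m}}.
\]
\end{enumerate}
\end{theorem}

Fix any class $\cF_{L,\lambda}$ containing the standard Gaussian and the two laws of Theorem~\ref{thm:two}. Solving for $K_{n,m}$ gives the minimax risk over this class:
\[
\inf_{\hat\bmu}\ \sup_{\bmu,F}\ \E\ell(\hat\bmu,\bmu)\asymp
\begin{cases}
1,& m\le2,\\[4pt]
\dfrac{\log(\e\, m^{-1}\log n)}{\log n},&3\le m\le\log n,\\[10pt]
\dfrac1{\sqrt{m\log n}},&\log n\le m\le n^{1/200}.
\end{cases}
\]

\begin{remark}
With Gaussian noise, an individual reward can be estimated only to accuracy of order $m^{-1/2}$. Since $K_{n,m}\ge\sqrt{m\log n}$, the reward distribution is learned more accurately than this for every $m$ covered by Theorem~\ref{thm:main}.
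\end{remark}

\begin{remark}
The estimator yields training targets that do not collapse. Sort the completions of prompt $x$ by average rank and assign the $j$th one the reward $Q_{\hat\mu_x}((j-\frac12)/n)$. The resulting reward distribution is within $1/n$ of $\hat\mu_x$ in $W_1$. No annotation of open-endedness is needed.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{thm:main}(a), whose proof compares two models that fit the same data. The first step shows that they nearly agree on the distribution of $\P(V_1\le u\mid r)$ for each $u$. This is where the third ranking is used. The second step converts these probabilities into rewards. Throughout, $C$ denotes a constant depending only on $L$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

For probability measures $P,\tilde P$ on $(0,1)^m$, let $\Delta(P,\tilde P)$ be the smallest number $\Delta$ such that
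\begin{equation}\label{eq:Delta}
\Big|\int\prod_{a=1}^mf_a(v_a)\,d(P-\tilde P)\Big|\le b\,\Delta
\end{equation}
for all $b\ge1$ and all complex $f_a$ with $|f_a|\le1$ and total variation at most $b$. Total variation is convenient because it is invariant under the unknown increasing map $H$.

We use three auxiliary lemmas, proved in Appendix~\ref{app:missing}. The first says that the true model satisfies \eqref{eq:estimator} with high probability.

\begin{lemma}\label{lem:sampling}
For $n$ larger than an absolute constant and $m\le n^{1/200}$, each prompt $x$ satisfies $\|\hat P_x-P_{\mu_x,F}\|_G\le n^{-1/10}$ with probability at least $1-\exp(-n^{1/4})$.
\end{lemma}

The second is an $L^1$ version of Bai's smoothing inequality for Stieltjes transforms \cite{bai}.

\begin{lemma}\label{lem:smoothing}
For random variables $X,\tilde X$ in $[0,1]$ and $K\ge1$, the $W_1$ distance between their laws is at most
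\[
\frac3K+\int_{1/K}^K\int_0^1\Big|\E\frac1{X-\xi-\ii\eta}-\E\frac1{\tilde X-\xi-\ii\eta}\Big|\,d\xi\,d\eta.
\]
\end{lemma}

The third constructs a nearly unbiased estimator of a resolvent from fewer than half of the scores. It uses the characteristic function of the noise only near the origin, so zeros elsewhere cause no difficulty.

\begin{lemma}\label{lem:approx}
There is a constant $C_1=C_1(L)$ such that the following holds. Let $F\in\cF_L$, $m\ge3$ and $k=\lfloor(m-1)/2\rfloor$. For an integer $K\ge2$, put
\begin{equation}\label{eq:M}
M=14mK^4\exp\big(C_1K\log(1+K/m)\big).
\end{equation}
Fix $y\in\R$ and $z=\xi+\ii\eta$ with $\xi\in[0,1]$ and $\eta\in[1/K,K]$. Write $X(r)=F(y-r)$ and $Z(r)=1/(X(r)-z)$. Then there is a finite sum
\[
\Phi(y_1,\dots,y_k)=\sum_jc_j\prod_{a=1}^kf_j(y_a),
\]
with $\sum_j|c_j|\le M$, $|f_j|\le1$ and each $f_j$ of total variation at most $M$, such that for all $r\in[0,1]$,
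\[
\E\Phi(r+\epsilon_1,\dots,r+\epsilon_k)=(1+e(r))Z(r),\qquad
|e(r)|\le\frac{C}{K^2}\big(|Z(r)|+|Z(r)|^2\big).
\]
\end{lemma}

We now carry out the first step. One block of labelers inverts the first model, a second block inverts the second model, and one further labeler links the two. The \textit{monotone coupling} of $\mu$ and $\tilde\mu$ is $(r,s)=(Q_\mu(q),Q_{\tilde\mu}(q))$ with $q$ uniform on $(0,1)$.

\begin{lemma}\label{lem:hybrid}
Let $m\ge3$ and $F,\tilde F\in\cF_L$. Let $K$ and $M$ be as in Lemma~\ref{lem:approx}, and suppose that $\Delta(P_{\mu,F},P_{\tilde\mu,\tilde F})\le K^{-5}M^{-3}$. Let $H,\tilde H$ be the score distribution functions of the two models. Then, under the monotone coupling,
\[
\sup_{0<u<1}\E\big|F(H^{-1}(u)-r)-\tilde F(\tilde H^{-1}(u)-s)\big|\le\frac CK.
\]
\end{lemma}

\begin{proof}
Fix $u$ and put $X=F(H^{-1}(u)-r)$ and $\tilde X=\tilde F(\tilde H^{-1}(u)-s)$. These are the conditional probabilities of $\{V_m\le u\}$ given the reward in the two models. Fix $z$ as in Lemma~\ref{lem:approx}, and put $Z=1/(X-z)$ and $\tilde Z=1/(\tilde X-z)$.

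Apply Lemma~\ref{lem:approx} to each model, and compose the resulting functions coordinatewise with $H^{-1}$ and $\tilde H^{-1}$, respectively. This gives functions $\Phi$ and $\tilde\Phi$ on $(0,1)^k$, and each can be evaluated under either model. Let $A$ and $B$ be the conditional expectations of $\Phi(V_1,\dots,V_k)$ and $\tilde\Phi(V_1,\dots,V_k)$ given the reward under the first model. Let $\tilde A$ and $\tilde B$ be those under the second. Then
\[
A=(1+e)Z,\qquad\tilde B=(1+\tilde e)\tilde Z,
\]
where $e,\tilde e$ obey the bound in Lemma~\ref{lem:approx}. Since $|Z|,|\tilde Z|\le K$, we have $|e|,|\tilde e|\le C$.

Because $2k+1\le m$, we can apply \eqref{eq:Delta} term by term to
\[
\Phi(v_1,\dots,v_k)\,\tilde\Phi(v_{k+1},\dots,v_{2k})\,\big(\mathbf 1\{v_m\le u\}-z\big).
\]
The coordinates are independent given the reward, and $1+|z|\le2K$. Hence
\begin{equation}\label{eq:triple}
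\big|\E[AB(X-z)]-\E[\tilde A\tilde B(\tilde X-z)]\big|\le2KM^3\Delta\le2K^{-4}.
\end{equation}
Similarly, testing against $\Phi$ and against $\Phi\otimes\overline\Phi$ gives
\begin{equation}\label{eq:double}
|\E A-\E\tilde A|\le K^{-4},\qquad\big|\E|A|^2-\E|\tilde A|^2\big|\le K^{-4},
\end{equation}
and the same bounds hold for $B$ and $\tilde B$.

On one side of \eqref{eq:triple} the factor $X-z$ cancels $A$, and on the other $\tilde X-z$ cancels $\tilde B$. Using \eqref{eq:double},
\begin{align*}
\E[AB(X-z)]&=\E B+\E[eB]=\E\tilde Z+\E[\tilde e\tilde Z]+\E[eB]+O(K^{-4}),\\
\E[\tilde A\tilde B(\tilde X-z)]&=\E\tilde A+\E[\tilde e\tilde A]=\E Z+\E[eZ]+\E[\tilde e\tilde A]+O(K^{-4}).
\end{align*}
We have no useful pointwise bound on $B$ or $\tilde A$. However, writing $\|\cdot\|$ for the $L^2$ norm of a random variable, \eqref{eq:double} gives $\|B\|\le C\|\tilde Z\|+K^{-2}$ and $\|\tilde A\|\le C\|Z\|+K^{-2}$. Therefore
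\begin{equation}\label{eq:stieltjes}
|\E Z-\E\tilde Z|\le C\big(\|e\|+\|\tilde e\|\big)\big(\|Z\|+\|\tilde Z\|\big)+CK^{-2}.
\end{equation}

Next we integrate over $\xi=\operatorname{Re}z$. For $\eta\le1$, Fubini's theorem gives $\int_0^1\E|Z|^2d\xi\le\pi/\eta$ and $\int_0^1\E|Z|^4d\xi\le\pi/\eta^3$, so $\int_0^1\|e\|^2d\xi\le CK^{-4}\eta^{-3}$. For $\eta\ge1$, we have $\|Z\|\le1/\eta$ and $\|e\|\le CK^{-2}/\eta$. The same bounds hold for $\tilde Z$ and $\tilde e$. In both cases \eqref{eq:stieltjes} and the Cauchy--Schwarz inequality yield
\[
\int_0^1|\E Z-\E\tilde Z|\,d\xi\le\frac{C}{K^2}\Big(\frac1{\eta^2}+1\Big).
\]
By Lemma~\ref{lem:smoothing}, the laws of $X$ and $\tilde X$ are within $C/K$ in $W_1$. Both variables are nonincreasing functions of the same uniform variable $q$, so this distance equals $\E|X-\tilde X|$.
\end{proof}

The second step loses only a constant factor, and it produces one scale for all prompts.

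\begin{lemma}\label{lem:linear}
Let $F\in\cF_{L,\lambda}$ and $\tilde F\in\cF_L$. Suppose that for every prompt $x$ and every $u\in(0,1)$, the monotone coupling $(r,s)$ of $\mu_x$ and $\tilde\mu_x$ satisfies
\[
\E\big|F(H_x^{-1}(u)-r)-\tilde F(\tilde H_x^{-1}(u)-s)\big|\le\delta.
\]
Then $\ell(\tilde\bmu,\bmu)\le4\delta/\lambda$.
\end{lemma}

\begin{proof}
Let $\kappa$ be $F^{-1}$ with its values clipped to $[-2L,2L]$. It is $(1/\lambda)$-Lipschitz. The continuous function $\Gamma=\kappa\circ\tilde F$ does not depend on the prompt.

Fix $x$ and $t\in[0,1]$. Put $u=\tilde H_x(t)$ and $y=H_x^{-1}(u)$. Since $\tilde F(-1)\le u\le\tilde F(1)$, we have $u\in[1/L,1-1/L]$. Since $F(y-1)\le u\le F(y)$ and $\E\epsilon^2\le L$, Chebyshev's inequality gives $-L\le y\le L+1$. Thus $\kappa(F(y-r))=y-r$ for all $r\in[0,1]$, and the hypothesis implies $\E|\Gamma(t-s)-y+r|\le\delta/\lambda$. For independent copies $(r_1,s_1)$ and $(r_2,s_2)$ of the coupling, it follows that
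\begin{equation}\label{eq:increment}
\E\big|\Gamma(t-s_1)-\Gamma(t-s_2)-(r_2-r_1)\big|\le2\delta/\lambda,\qquad t\in[0,1].
\end{equation}

Let $x^*$ be a prompt maximizing $\E|s_2-s_1|$, and call the maximum $g$. If $g=0$, then \eqref{eq:increment} gives $\E|r-\E r|\le2\delta/\lambda$ for every prompt, and we take $\alpha=0$ in \eqref{eq:loss}.

Suppose that $g>0$. Draw $(r_1,s_1),(r_2,s_2)$ from the coupling for $x$ and $(r_3,s_3),(r_4,s_4)$ from the coupling for $x^*$, all independently. Evaluating both sides with an antiderivative of $\Gamma$ shows that
\[
\int_{s_3}^{s_4}\big[\Gamma(1-v-s_1)-\Gamma(1-v-s_2)\big]dv
=\int_{s_1}^{s_2}\big[\Gamma(1-v-s_3)-\Gamma(1-v-s_4)\big]dv.
\]
On each side the limits of integration are independent of the integrand. Applying \eqref{eq:increment} to both sides gives
\[
\E\big|(s_4-s_3)(r_2-r_1)-(s_2-s_1)(r_4-r_3)\big|\le4g\delta/\lambda.
\]
Multiply the expression inside the absolute value by $\operatorname{sgn}(s_4-s_3)/g$ and average it over the third and fourth draws. By Jensen's inequality,
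\[
\E|(r_2-\alpha s_2)-(r_1-\alpha s_1)|\le4\delta/\lambda,\qquad
\alpha=\frac{\E[\operatorname{sgn}(s_4-s_3)(r_4-r_3)]}{g}.
\]
The number $\alpha$ does not depend on $x$, and it is nonnegative because the coupling is monotone. With $\beta=\E(r-\alpha s)$, another application of Jensen's inequality gives $\E|r-\alpha s-\beta|\le4\delta/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:sampling}, the true model satisfies \eqref{eq:estimator} outside an event of probability at most $N\exp(-n^{1/4})\le1/n$. When it does, the estimator selects $L'\le L$. Hence $\hat F\in\cF_L$ and $\|P_{\mu_x,F}-P_{\hat\mu_x,\hat F}\|_G\le2n^{-1/10}$ for every $x$.

A function of total variation at most $b$ is within $b/G$ in $L^1(0,1)$ of its cellwise average. Both laws have uniform marginals, so for large $n$,
\[
\Delta(P_{\mu_x,F},P_{\hat\mu_x,\hat F})\le2n^{-1/10}+2m/G\le3n^{-1/10}.
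\]

Choose $c_1\in(0,1]$ with $3C_1c_1\le1/100$, and take $K=\lfloor c_1K_{n,m}\rfloor$. For large $n$ we have $K\ge2$ and $K\log(1+K/m)\le c_1\log n$. Considering the cases $K_{n,m}\le m$ and $K_{n,m}>m$ separately shows that $K_{n,m}\le2\sqrt m\log n$. By \eqref{eq:M},
\[
K^5M^3\le14^3m^3K^{17}n^{1/100}\le Cm^{23/2}(\log n)^{17}n^{1/100}\le\tfrac13n^{1/10}
\]
for $m\le n^{1/200}$ and $n\ge n_0$. Lemma~\ref{lem:hybrid} therefore applies to every prompt, and Lemma~\ref{lem:linear} gives $\ell(\hat\bmu,\bmu)\le C/(\lambda K)$. The exceptional event adds at most $1/n$ to the expected loss. This is absorbed by the bound, since $\lambda\le1$ whenever $\cF_{L,\lambda}$ is nonempty.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

Both lower bounds use Le Cam's two-point method in the following form. For single measures, $\ell$ denotes the loss \eqref{eq:loss} with $N=1$.

\begin{lemma}\label{lem:lecam}
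Suppose that two models give the first prompt the reward distributions $\nu_0$ and $\nu_1$, and that their data distributions are within $1/2$ in total variation. Then every estimator has expected loss at least $\frac14\min\{\ell(\nu_0,\nu_1),\ell(\nu_1,\nu_0)\}$ in one of the models.
\end{lemma}

\begin{proof}
Let $Q$ be the estimated quantile function of the first prompt. For $j=0,1$, take $\alpha_j\ge0$ and $\beta_j\in\R$, and put $d_j=Q_{\nu_j}-\alpha_jQ-\beta_j$. By symmetry assume $\alpha_0\le\alpha_1$, and write $\alpha_0=\gamma\alpha_1$ with $\gamma\in[0,1]$. Then $d_0-\gamma d_1$ equals $Q_{\nu_0}-\gamma Q_{\nu_1}$ plus a constant, so $\|d_0\|_1+\|d_1\|_1\ge\ell(\nu_1,\nu_0)$. Thus the two losses always sum to at least the stated minimum. Integrate this inequality against the minimum of the two data distributions, which has mass at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
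We use moment matching, as in \cite{wuyang,vinayak}. Put $k=\lceil4K_{n,m}\rceil$, which is at least $8$ for large $n$, and let $\theta(\vartheta)=(1+\cos\vartheta)/2$. Let $\nu_0$ and $\nu_1$ be the laws of $\theta(\vartheta)$ when $\vartheta$ is uniform on $\{2\pi j/k\}_{j=1}^k$ and on $\{2\pi(j+\frac12)/k\}_{j=1}^k$, respectively. Give all other prompts the reward distribution $\delta_0$.

\textit{Separation.} At least $k/8$ angles of the first grid lie in $[\pi/4,3\pi/4]$. Each gives an atom of $\nu_0$ at distance at least $\pi\sin(\pi/8)/(2k)$ from the support of $\nu_1$. Hence $W_1(\nu_0,\nu_1)\ge c'/k$ for an absolute constant $c'>0$.

Both laws have mean $1/2$ and variance $1/8$. Let $q_j=Q_{\nu_j}-1/2$, and suppose that $\|\alpha q_1+\beta-q_0\|_1=\tau$. Integration gives $|\beta|\le\tau$, so $\|\alpha q_1-q_0\|_1\le2\tau$. Moreover,
\[
\int(\alpha q_1-q_0)(q_0+q_1)=(\alpha-1)\Big(\frac18+\int q_0q_1\Big).
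\]
Here $|q_0+q_1|\le1$, and $\int q_0q_1\ge0$ because both functions are centered and nondecreasing. Thus $|\alpha-1|\le16\tau$ and $W_1(\nu_0,\nu_1)\le10\tau$. The argument is symmetric, so $\ell(\nu_0,\nu_1)$ and $\ell(\nu_1,\nu_0)$ are both at least $c'/(10k)$.

\textit{Indistinguishability.} Let $p_\theta$ be the density of $m$ independent $N(\theta,1)$ variables. It is entire in $\theta$, with $\|p_\theta\|_1=\exp(m(\operatorname{Im}\theta)^2/2)$. Expand $p_{\theta(\vartheta)}=\sum_{j\in\mathbb Z}\hat p_j\e^{\ii j\vartheta}$. Shifting the contour in the formula for $\hat p_j$ by $\pm\ii h$, with $h>0$, gives
\[
\|\hat p_j\|_1\le\exp\big(-|j|h+m\sinh^2(h)/8\big).
\]
Take $h=\frac12\log(1+k/m)$. Then $kh\ge2\log n$, and
\[
\sinh^2h\le h\sinh h\cosh h\le h(\e^{2h}-1)/2=hk/(2m).
\]
The two mixture densities for one completion differ by $2\sum_{l\text{ odd}}\hat p_{lk}$. The $L^1$ norm of this difference is at most $8\exp(-15kh/16)\le8n^{-15/8}$. The full data distributions are therefore within $4n^{-7/8}\le1/2$ in total variation, and Lemma~\ref{lem:lecam} completes the proof.
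\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

A bivariate mixture of two product measures can have many decompositions \cite{hallzhou}. We realize two such decompositions by additive regular noise.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $\gamma\in\{1,2\}$, define smooth increasing diffeomorphisms of $[0,1]$ and weights by
\[
g_0(u)=u+\frac\gamma4u(1-u),\quad g_1(u)=u-\frac1{4\gamma}u(1-u),\quad
w_0=\frac1{1+\gamma^2},\quad w_1=\frac{\gamma^2}{1+\gamma^2}.
\]
Direct computation gives $w_0g_0(u)+w_1g_1(u)=u$ and
\begin{equation}\label{eq:fgm}
w_0g_0(u)g_0(v)+w_1g_1(u)g_1(v)=uv+\frac1{16}uv(1-u)(1-v).
\end{equation}

The map $\sigma=g_1^{-1}\circ g_0$ satisfies $\sigma(u)>u$ on $(0,1)$ and $\sigma'(0)>1>\sigma'(1)$. Choose a smooth $H:\R\to(0,1)$ with $H'>0$ and $H(y+1)=\sigma(H(y))$. To construct it, set $H(y)=\frac12+y$ near $0$, define it near $1$ by the recursion, interpolate with positive derivative, and extend by the recursion. Since $\sigma$ has no interior fixed point, $H$ is onto.

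Differentiation gives
\[
H'(y+1)=\sigma'(H(y))H'(y),\qquad H''(y+1)=\sigma'(H(y))H''(y)+\sigma''(H(y))H'(y)^2.
\]
Since $\sigma'(1)<1$, the function $H'$ decays exponentially and $H''$ stays bounded as $y\to\infty$. The same argument with $\sigma^{-1}$ applies as $y\to-\infty$. Hence $F_\gamma=g_0\circ H$ is regular.

We have $F_\gamma(y-1)=g_1(H(y))$. With reward distribution $\mathrm{Bernoulli}(w_1)$ and noise $F_\gamma$, a score therefore has distribution function $H$, and $(H(Y_1),H(Y_2))$ has distribution function \eqref{eq:fgm}. The latter does not depend on $\gamma$, and it determines the law of two rankings. The choices $\gamma=1,2$ give $w_1=1/2,4/5$.

Neither Bernoulli quantile function is an affine function of the other. The affine functions of a fixed quantile function form a closed subspace of $L^1$, so both losses in Lemma~\ref{lem:lecam} are positive.
\end{proof}

\section{Discussion}

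Reward collapse reflects information that a single ranking does not contain. That information is present in the disagreement among labelers. When the noise distribution is unknown, three labelers are necessary and sufficient to extract it, and their rankings give the same worst-case rate as numerical scores with known noise.

The results have limitations. The estimator is a minimum-distance procedure, and we do not give an efficient algorithm for it. With a fixed number of labelers the rate is logarithmic, and Theorem~\ref{thm:main}(b) shows that this cannot be improved without further assumptions. The exponent $1/200$ has not been optimized, and we do not determine the rate for larger $m$. Lemma~\ref{lem:hybrid} also uses the assumption that labelers share a noise distribution. It would be useful to allow different noise for different labelers, and to understand how much can be gained from the text of the completions when each prompt has only a few of them.

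\begin{thebibliography}{99}\small

\bibitem{allman} E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 2009.

\bibitem{alovisetti} D.~Alovisetti, M.~Mussi, and A.~M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

\bibitem{bai} Z.~D. Bai. Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices. \emph{Annals of Probability}, 1993.

\bibitem{christiano} P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.

\bibitem{diel} R.~Diel, S.~Le~Corff, and M.~Lerasle. Learning the distribution of latent variables in paired comparison models with round-robin scheduling. \emph{Bernoulli}, 2020.

\bibitem{genest} C.~Genest and L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. \emph{Journal of the American Statistical Association}, 1993.

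\bibitem{hajek} B.~Hajek, S.~Oh, and J.~Xu. Minimax-optimal inference from partial rankings. \emph{NeurIPS}, 2014.

\bibitem{hallzhou} P.~Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Annals of Statistics}, 2003.

\bibitem{hu} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 2008.

\bibitem{jadbabaie} A.~Jadbabaie, A.~Makur, and D.~Shah. Estimation of skill distribution from a tournament. \emph{NeurIPS}, 2020.

\bibitem{lecorff} S.~Le~Corff, M.~Lerasle, and E.~Vernet. A Bayesian nonparametric approach for generalized Bradley--Terry models in random environment. arXiv:1808.08104, 2018.

\bibitem{levine} M.~V. Levine. Transformations that render curves parallel. \emph{Journal of Mathematical Psychology}, 1970.

\bibitem{lucetukey} R.~D. Luce and J.~W. Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. \emph{Journal of Mathematical Psychology}, 1964.

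\bibitem{oakes} D.~Oakes. Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association}, 1989.

\bibitem{ouyang} L.~Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.

\bibitem{shah} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research}, 2016.

\bibitem{song} Z.~Song, T.~Cai, J.~D. Lee, and W.~J. Su. Reward collapse in aligning large language models. arXiv:2305.17608, 2023.

\bibitem{tian} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.

\bibitem{vandermeulen} R.~A. Vandermeulen and C.~D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 2019.

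\bibitem{vinayak} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.

\bibitem{wuyang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 2020.

\bibitem{zhu} B.~Zhu, M.~I. Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

\begin{proof}
Write $p=n-1$. The maximum of $S$ is finite, and strict monotonicity forces $t_0=0$ and $t_p=1$.

(a) We compare $t$ with a shifted copy of itself. Fix $1\le k\le p$. Let $d=\min_{0\le i\le p-k}(t_{i+k}-t_i)$, and let $I$ be the set of minimizing indices. Suppose that $0\notin I$. By symmetry, $p-k\notin I$. For $i\in I$ we have $t_i>0$, since otherwise $d=t_{i+k}\ge t_k-t_0$. Similarly, $t_{i+k}<1$.

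For small $\tau>0$, put $t^-=t-\tau\mathbf 1_I$ and $t^+=t+\tau\mathbf 1_{I+k}$. With $v_i=t_{i+k}-d-\tau$, we have
\[
t_i^-=\min(t_i,v_i),\qquad t^+_{i+k}-d-\tau=\max(t_i,v_i),\qquad0\le i\le p-k.
\]
Hence both vectors are nondecreasing and feasible. For $i<j\le p-k$, concavity gives
\[
U(t_j^--t_i^-)+U(t^+_{j+k}-t^+_{i+k})\ge U(t_j-t_i)+U(t_{j+k}-t_{i+k}),
\]
because the two arguments on the left lie between those on the right and have the same sum.

The remaining terms of $S(t^-)$ have $j>p-k$, and the remaining terms of $S(t^+)$ have $i<k$. None is smaller than the corresponding term of $S(t)$, and the term $(i,p)$ of $S(t^-)$ is strictly larger for $i\in I$. Thus $S(t^-)+S(t^+)>2S(t)$, a contradiction. So $0\in I$, which is (a).

(b) By concavity, $\bar t_i=(t_i+1-t_{p-i})/2$ defines a symmetric maximizer. Since $\Psi$ is even and convex, $\sum_i\Psi(\bar t_i-\frac12)\le\sum_i\Psi(t_i-c)$. We may therefore assume that $t$ is symmetric and $c=1/2$.

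Let $A_k=\sum_{i<k}t_i$. Summing (a) over $i$ and using symmetry gives
\[
(p-k+1)(A_{k+1}-A_k)\le\sum_{i=0}^{p-k}(t_{i+k}-t_i)=k-2A_k.
\]
For the grid $(i/p)_i$ this is an equality. Hence $a_k=A_k-\sum_{i<k}i/p$ satisfies
\[
a_1=0,\qquad a_{k+1}\le\Big(1-\frac2{p-k+1}\Big)a_k\quad(1\le k\le p-1).
\]
It follows that $a_k\le0$ for $k\le p$, and symmetry gives $a_{p+1}=0$. So $t$ majorizes the grid, and (b) follows from Karamata's inequality. The grid has variance $(n+1)/(12(n-1))>1/12$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:proofs}}\label{app:missing}

\subsection{Proof of Lemma \ref{lem:sampling}}

\begin{proof}
Drop the index $x$, and let $P_n$ be the empirical law of the i.i.d.\ vectors $(V_{ia})_{a\le m}$, where $V_{ia}=H(Y_{ia})$.

The complex unit disc has a $(1/n)$-net with at most $(3n)^2$ points. Rounding the values of each $f_a$ to this net changes the product by at most $m/n$ and leaves at most $(3n)^{2mG}$ products. By Hoeffding's inequality and a union bound,
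\[
\|P_n-P_{\mu,F}\|_G\le n^{-1/8}+2m/n
\]
except with probability $4(3n)^{2mG}\exp(-n^{3/4}/4)$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, $\max_{i,a}|\pi_a(i)/n-V_{ia}|\le n^{-3/8}$ except with probability $2m\exp(-2n^{1/4})$. When this bound holds, $\pi_a(i)/n$ and $V_{ia}$ can lie in different cells only if $\pi_a(i)/n$ is within $n^{-3/8}$ of a boundary between cells. For each $a$, at most $3Gn^{5/8}$ indices $i$ have this property. Therefore
\[
\|\hat P-P_n\|_G\le6mGn^{-3/8}\le12mn^{-1/8}.
\]
For $m\le n^{1/200}$ and large $n$, the two errors sum to at most $n^{-1/10}$, and the two probabilities sum to at most $\exp(-n^{1/4})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smoothing}}

\begin{proof}
Let $\sigma$ be the difference of the two laws. Put $\Lambda(\xi)=\sigma((-\infty,\xi])$ and $\mathcal S(z)=\int(t-z)^{-1}\sigma(dt)$. The $W_1$ distance equals $\int_0^1|\Lambda|$.

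Let $p_\eta(\xi)=\eta/(\pi(\xi^2+\eta^2))$ be the Poisson kernel, and put $h=1/K$. The function
\[
2p_h(\xi)-p_{2h}(\xi)=\frac{6h^3}{\pi(\xi^2+h^2)(\xi^2+4h^2)}
\]
is a probability density with first absolute moment $(2h/\pi)\log4\le h$. Since $\Lambda$ has total variation at most $2$, convolution with this density changes $\Lambda$ by at most $2h$ in $L^1$.

Next, $(\Lambda*p_\eta)(\xi)=\pi^{-1}\int\arctan((\xi-t)/\eta)\,\sigma(dt)$. This tends to $0$ as $\eta\to\infty$, and its derivative in $\eta$ is $\pi^{-1}\operatorname{Re}\mathcal S(\xi+\ii\eta)$. Consequently,
\[
\int_0^1|\Lambda|\le2h+\frac3\pi\int_h^\infty\int_0^1|\mathcal S(\xi+\ii\eta)|\,d\xi\,d\eta.
\]
The map $t\mapsto(t-\xi-\ii\eta)^{-1}$ is $\eta^{-2}$-Lipschitz, so $|\mathcal S(\xi+\ii\eta)|\le\eta^{-2}$. The range $\eta>K$ therefore contributes at most $h$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}

\begin{proof}
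Put $D=3K$ and $\omega=\min\{1,k/(LD)\}$, and note that $k\ge m/4$. We approximate $Z$ by a trigonometric polynomial with low frequencies and then estimate each frequency without bias.

\textit{Step 1: approximation.} Fix a smooth $\chi:[-1,1]\to[-3/4,3/4]$ with $\chi(v)=v$ on $[0,1/2]$. Define
\[
\rho(\vartheta)=\frac2\omega\arcsin\big(\omega\chi(\cos\vartheta)\big),\qquad
\zeta(\vartheta)=F(y-\rho(\vartheta)),\qquad w(\vartheta)=\frac1{\zeta(\vartheta)-z}.
\]
These functions are even and $2\pi$-periodic, and $|w|\le K$. The first two derivatives of $\rho$ are bounded uniformly in $\omega\in(0,1]$. An $L$-Lipschitz density is bounded by $\sqrt L$, so $\zeta'$ is bounded by $C$ and is $C$-Lipschitz.

Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(Kh/2)/\sin(h/2))^6$. This Jackson kernel is an even trigonometric polynomial of degree at most $D$. It satisfies $J(h)\le CK\min\{1,|Kh|^{-6}\}$, so $\int|h|^jJ(h)\,dh\le CK^{-j}$ for $j=2,3$.

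Fix $\vartheta$ and write $d=\zeta(\vartheta+h)-\zeta(\vartheta)$. Then $|d|\le C|h|$, and $|\int d\,J(h)\,dh|\le CK^{-2}$ because $J$ is even. Also,
\[
\frac{w(\vartheta+h)}{w(\vartheta)}=1-d\,w(\vartheta+h)=1-d\,w(\vartheta)+d^2w(\vartheta)w(\vartheta+h).
\]
The first equality gives $|w(\vartheta+h)|\le|w(\vartheta)|(1+K|d|)$. Integrating the second against $J$ then yields
\begin{equation}\label{eq:jackson}
\Big|\frac{(J*w)(\vartheta)}{w(\vartheta)}-1\Big|\le\frac C{K^2}\big(|w(\vartheta)|+|w(\vartheta)|^2\big).
\end{equation}

Since $J*w$ is even, it equals $\mathcal P(\cos\vartheta)$ for a polynomial $\mathcal P$ of degree at most $D$, with $|\mathcal P|\le K$ on $[-1,1]$. Define
\[
\psi(r)=\mathcal P\Big(\frac{\sin(\omega r/2)}\omega\Big)=\sum_{|j|\le D}\psi_j\e^{\ii j\omega r/2}.
\]
For $r\in[0,1]$, the number $\sin(\omega r/2)/\omega$ lies in $[0,1/2]$. If we write it as $\cos\vartheta$, then $\rho(\vartheta)=r$ and $w(\vartheta)=Z(r)$. By \eqref{eq:jackson},
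\begin{equation}\label{eq:relative}
|\psi(r)/Z(r)-1|\le CK^{-2}\big(|Z(r)|+|Z(r)|^2\big),\qquad r\in[0,1].
\end{equation}
The extremal property of the Chebyshev polynomial $T_D$ gives $|\psi_j|\le\sup_\R|\psi|\le KT_D(1/\omega)$.

\textit{Step 2: removing the noise.} Let $\varphi$ be the characteristic function of the noise. For $|t|\le1/L$,
\[
|\varphi(t)|^2=\E\cos\big(t(\epsilon_1-\epsilon_2)\big)\ge1-Lt^2\ge\e^{-2Lt^2}.
\]
For $|j|\le D$, put $t_j=j\omega/(2k)$, so that $|t_j|\le1/(2L)$, and let $c_j=\psi_j/\varphi(t_j)^k$. Then
\[
\E\sum_jc_j\prod_{a=1}^k\e^{\ii t_j(r+\epsilon_a)}=\psi(r),\qquad
\sum_j|c_j|\le7K^2\,T_D(1/\omega)\exp(LD^2\omega^2/k).
\]
If $\omega=1$, then $T_D(1)=1$, $K\le m$ and $LD^2/k\le36LK^2/m$. If $\omega<1$, then $K/m\ge1/(12L)$, $LD^2\omega^2/k\le D$ and $T_D(1/\omega)\le(2/\omega)^D\le(24LK/m)^{3K}$. In both cases, for a suitable $C_1=C_1(L)$,
\[
\sum_j|c_j|\le M_0:=7K^2\exp\big(C_1K\log(1+K/m)\big).
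\]

\textit{Step 3: truncation.} Note that $M=2mK^2M_0$. Let $f_j(v)=\exp(\ii t_j\bar v)$, where $\bar v$ is $v$ clipped to $[-M,M]$. Then $|f_j|=1$, and $f_j$ has total variation $2M|t_j|\le M$.

For $r\in[0,1]$, we have $\P(|r+\epsilon|>M)\le4L/M^2$. Clipping therefore changes the expectation in Step 2 by at most $8LkM_0/M^2\le2LK^{-4}$. Since $|Z(r)|\ge1/(2K)$, this adds at most $8LK^{-2}|Z(r)|$ to the relative error in \eqref{eq:relative}, which proves the lemma.
\end{proof}

\end{document}
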